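# SINGLE-VALUED GENERALIZED GRADIENTS, LIPSCHITZ BEHAVIOR AND NONUNIQUE PRIMITIVES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In nonsmooth optimization the subgradients of a function stand in for its derivative, so it matters how much they reveal about the function. We consider the most favorable situations, in which the set of subgradients at every point is nonempty and bounded, or even consists of a single element.

Let $f$ be a lower semicontinuous (l.s.c.) real-valued function on a real Banach space $E$. Its lower Hadamard derivative and its upper subderivative are

$$f^{\#}(x;y)=\liminf_{y'\to y,\ t\searrow0}\frac{f(x+ty')-f(x)}{t},$$

$$f^{\uparrow}(x;y)=\sup_{\epsilon>0}\ \limsup_{x'\to_f x,\ t\searrow0}\ \inf_{\|y'-y\|\le\epsilon}\frac{f(x'+ty')-f(x')}{t}.$$

Here $x'\to_f x$ means that $x'\to x$ and $f(x')\to f(x)$, with $x'=x$ allowed. The set of Clarke subgradients is

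$$\partial f(x)=\{v\in E^*:\langle v,y\rangle\le f^{\uparrow}(x;y)\text{ for all }y\in E\}.$$

One always has $f^{\#}\le f^{\uparrow}$, and $f^{\uparrow}(x;\cdot)$ is the support function of $\partial f(x)$ whenever that set is nonempty [**15**].

Rockafellar showed that in finite dimensions a bound at one point controls $f$ nearby.

THEOREM 1. [**14**] *A* l.s.c. *function $f:\mathbf R^n\to\mathbf R$ is locally Lipschitz at $x$ exactly when $\partial f(x)$ is nonempty and bounded.*

Treiman's version for Banach spaces requires a bound that is uniform on a neighborhood.

THEOREM 2. [**22**, Theorem 5] *For a* l.s.c. *function $f:E\to\mathbf R$, each of the following conditions is equivalent to $f$ being locally Lipschitz at $x$*:

(i) *the sets $\partial f(x')$ are uniformly bounded for $x'$ near $x$,*

(ii) *$f^{\#}(x';y)$ is bounded above for $x'$ near $x$ and $\|y\|\le1$.*

An example in [**22**] shows that Theorem 1 fails in infinite dimensions. It is the indicator function of a convex set, and it has unbounded sets of subgradients at the support points of that set. Thus it does not tell us what happens when the condition of Theorem 1 holds at *every* point, with no uniformity. In particular, suppose that $f_1$ and $f_2$ are continuous and that

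$$\partial f_1(x)=\partial f_2(x)=\{v(x)\}\quad\text{for all }x\in E. \tag{1.1}$$

Must $f_1-f_2$ be constant?

The answer is yes if $E$ is finite dimensional or if one of the functions is locally Lipschitz. Indeed, both functions are then locally Lipschitz by Theorem 1 or 2, and so both are strictly differentiable with derivative $v$ [**7**, Proposition 2.2.4]. We have not found the general question in the literature.

Much is known about recovering a function from its subgradients. Borwein and Moors [**4**] treat locally Lipschitz functions that are, in each direction, strictly differentiable almost everywhere. For non-Lipschitz functions see Thibault and Zagrodny [**18**], Thibault and Zlateva [**19**], Lassonde [**11**], and Ivanov, Konstantinov and Zlateva [**9**]. These results assume some regularity of the function beyond the size of the sets $\partial f(x)$. The counterexamples of Rockafellar [**16**] and of Borwein and Wang [**5**, **6**] are Lipschitz, and they depend on $\partial f$ being multivalued. In the classical example of Ruziewicz [**17**] a Cantor function is concealed by infinite derivatives, and at such points $\partial f$ is empty or unbounded by Theorem 1. Benoist [**1**] has a counterexample for proximal subgradients on the line. None of these examples satisfies (1.1).

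Our main result, Theorem 5, shows that the answer is no in every infinite dimensional Banach space. The two functions may be given any modulus of continuity $\omega$ with $\omega(r)/r\to\infty$ as $r\searrow0$, so the Lipschitz case is the exact threshold. When the space is also separable, they may be taken uniformly close to any two uniformly continuous functions.

Section 2 collects estimates for $f^{\uparrow}$. In Section 3 we show that nonempty subgradient sets of uniformly bounded diameter force Lipschitz behavior on a dense open set. We also show that in infinite dimensions a continuous function may be nowhere locally Lipschitz although each $\partial f(x)$ is a point or a segment. Section 4 contains the main construction, together with a restriction on how large the family of continuous primitives of $v$ can be.

**2. Estimates for the upper subderivative.** Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. The first two lemmas are forms of the Bishop–Phelps argument [**2**] as used by Treiman [**21**, **22**]. We include the short proofs.

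LEMMA 1. *Let $F:E\to\mathbf R$ be continuous, $Y$ a closed ball, $t_0>0$ and $c\in\mathbf R$. Suppose that $F(x+t_0y')>F(x)+ct_0$ for all $y'\in Y$. Then there are $t_1\in[0,t_0)$ and $x_1\in x+t_1Y$ such that*

$$F(x_1+sy')>F(x_1)+cs\quad\text{for all }y'\in Y,\ 0<s\le t_0-t_1.$$

*Proof.* On $E\times[0,t_0]$ write $(z,t)\preceq(z',t')$ if

$$t\le t',\qquad z'-z\in(t'-t)Y,\qquad F(z')-F(z)\le c(t'-t).$$

This is a partial order because $Y$ is convex. Every chain is a Cauchy net because $Y$ is bounded, and its limit is an upper bound. Let $(x_1,t_1)$ be a maximal element above $(x,0)$. The hypothesis excludes $t_1=t_0$, and maximality gives the conclusion. ∎

LEMMA 2. *If $f:E\to\mathbf R$ is continuous, then*

$$f^{\uparrow}(x;y)\le\sup_{\epsilon>0}\ \limsup_{x'\to x}\ \inf_{y'\in B(y,\epsilon)}f^{\#}(x';y'),$$

*where $x'=x$ is allowed.*

*Proof.* Let $c$ exceed the right side, fix $\epsilon$, and put $Y=\bar B(y,\epsilon)$. On some neighborhood $W$ of $x$ the infimum on the right is less than $c$. For $x'$ near $x$ and $t$ small we have $x'+[0,t]Y\subset W$. If $f(x'+ty')>f(x')+ct$ for all $y'\in Y$, Lemma 1 produces $x_1\in W$ with $f^{\#}(x_1;\cdot)\ge c$ on $B(y,\epsilon)$, which is impossible. Hence $f^{\uparrow}(x;y)\le c$. ∎

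For lower estimates we use the following sets.

*Definition* 1. For $M>0$ let $D_M(f)$ be the set of $x$ for which there are $x_k\to_f x$ and $r_k\searrow0$ with

$$f\ge f(x_k)-Mr_k\quad\text{on }\bar B(x_k,r_k).$$

LEMMA 3. *Let $f:E\to\mathbf R$ be* l.s.c.

(a) *If $x_j\in D_M(f)$ and $x_j\to_f x$, then $x\in D_M(f)$.*

(b) *If $\partial f(x)\neq\emptyset$, then $x\in D_M(f)$ for some integer $M$.*

(c) *If $x\in D_M(f)$, then $f^{\uparrow}(x;y)\ge-M\|y\|$ for all $y$.*

(d) *Suppose $x_j\to_f x$, and at each $x_j$ the function $f$ has a local minimum or has Fréchet derivative zero. Then $f^{\uparrow}(x;\cdot)\ge0$.*

*Proof.* Part (a) is a diagonal argument.

In (b) we have $f^{\uparrow}(x;0)>-1$. So there are $\epsilon>0$, $x_k\to_f x$ and $t_k\searrow0$ with $f\ge f(x_k)-t_k$ on $\bar B(x_k,\epsilon t_k)$. Take $M\ge1/\epsilon$.

For (c) put $t_k=r_k/(\|y\|+\epsilon)$. The difference quotients at $x_k$ with step $t_k$ and directions in $\bar B(y,\epsilon)$ are at least $-M(\|y\|+\epsilon)$, and $\epsilon$ is arbitrary.

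In (d) each $x_j$ lies in $D_M(f)$ for every $M>0$, so (a) and (c) apply. ∎

Infinite dimensionality enters only through the Josefson–Nissenzweig theorem [**10**, **13**], which says that the dual of an infinite dimensional Banach space contains a weak\* null sequence of unit vectors. Borwein and Fabian [**3**] used this theorem to build counterexamples on differentiability.

LEMMA 4. *If $E$ is infinite dimensional, there are a weak\* null sequence of unit vectors $x_n^*\in E^*$ and vectors $e_n\in E$ with $\|e_n\|\le2$ and $\langle x_n^*,e_n\rangle=1$, such that every $q=ax_n^*+a'x_{n+1}^*$ satisfies*

$$|a|\le5\|q\|,\qquad|a'|\le6\|q\|.$$

*Proof.* Choose the $x_n^*$ and $e_n$, and pass to a subsequence with $|\langle x_{n+1}^*,e_n\rangle|\le1/2$. Evaluating $q$ at $e_n$ gives $|a|-|a'|/2\le2\|q\|$. Combine this with $|a'|\le\|q\|+|a|$. ∎

We fix such sequences whenever $E$ is infinite dimensional.

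**3. The bounded case.** A bound on the diameters of the sets $\partial f(x)$ recovers part of Theorem 1, wherever in $E^*$ these sets may lie.

THEOREM 3. *Let $f:E\to\mathbf R$ be* l.s.c., *$\Omega\subset E$ open and $d\ge0$. If $\partial f(x)$ is nonempty and has diameter at most $d$ for each $x\in\Omega$, then $f$ is locally Lipschitz on a dense open subset of $\Omega$.*

*Proof.* The hypothesis passes to open subsets, so it is enough to find one point of local Lipschitz behavior when $\Omega\ne\emptyset$.

The graph of $f$ over $\Omega$ is the intersection of the closed set $\operatorname{epi}f$ with the open sets $\{(x,\alpha):x\in\Omega,\ \alpha<f(x)+1/j\}$. It is therefore a Baire space. By Lemma 3 its parts over the sets $D_M(f)$, $M=1,2,\dots$, are relatively closed and cover it. Hence there are $M$, $\delta>0$ and an open ball $V\subset\Omega$ with center $x_0$ such that

$$x\in V,\quad f(x)<f(x_0)+\delta\quad\Longrightarrow\quad x\in D_M(f).$$

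Here we have taken $V$ so small that $f>f(x_0)-\delta$ on $V$. At these points $x$,

$$f^{\#}(x;y)\le f^{\uparrow}(x;y)\le d\|y\|-f^{\uparrow}(x;-y)\le(d+M)\|y\|.$$

Let $h=\min\{f,f(x_0)+\delta\}$. At the points just considered $h^{\#}\le f^{\#}$. At the other points of $V$ the function $h$ attains its maximum, so $h^{\#}\le0$. By Theorem 2, $h$ is Lipschitz near $x_0$. Thus $h<f(x_0)+\delta$ near $x_0$, and $f=h$ there. ∎

It follows that under (1.1) the difference $f_1-f_2$ is locally constant on a dense open set. The common bound $d$ cannot be dropped, even when each $\partial f(x)$ has dimension at most one.

THEOREM 4. *On every infinite dimensional Banach space there is a bounded uniformly continuous function $f$ that is locally Lipschitz at no point, while each $\partial f(x)$ is $\{0\}$ or a closed bounded segment containing $0$.*

*Proof.* Integrating the characteristic function of a suitable Cantor set of measure $1/2$ gives a function $c:\mathbf R\to[0,1]$ with the following properties. It has Lipschitz constant $2$, it is locally constant on a dense open set, $c(0)=0$, $c(1)=1$, and $0<c<1$ on $(0,1)$. We take

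$$f=\sum_{n\ge1}\varphi_n,\qquad\varphi_n=b_n\,c\circ w_n,\qquad w_n(x)=\chi_n(x)\sin\frac{n\langle x_n^*,x\rangle}{b_n},$$

with $\chi_n$ and $b_n$ chosen inductively.

Let $F_n$ be the closed set of points at which one of $\varphi_1,\dots,\varphi_n$ is not locally constant, and let $F_0=\emptyset$. On any ball a continuous function is either constant or has a nondegenerate interval as its range. So each $\varphi_i$ is locally constant on a dense open set, and $F_n$ is nowhere dense.

Let $E_n$ be the finite dimensional quotient of $E$ by the common kernel of $x_1^*,\dots,x_{n-1}^*$. By induction $\varphi_1,\dots,\varphi_{n-1}$ factor through $E_n$, so $F_{n-1}$ is the preimage of a closed nowhere dense subset of $E_n$. In the complement of that subset choose a finite set lying at distance less than $1/2n$ from each point of norm at most $n$. Let $\chi_n:E_n\to[0,1]$ be a $C^\infty$ function, compactly supported in this complement and equal to $1$ near the finite set. Regard it as a function on $E$. For all small $\delta_n>0$,

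(i) $\chi_n=0$ within distance $\delta_n$ of $F_{n-1}$,

(ii) if $\|x\|\le n$, then $B(x,1/n)$ contains a ball of radius $\delta_n$ on which $\chi_n=1$.

Take the $\delta_n$ decreasing to $0$, and choose $0<b_n\le2^{-n-4}\delta_n$ with $b_n\operatorname{Lip}(\chi_n)\le1/n$. The series converges uniformly, so $f$ is bounded and uniformly continuous.

Consider a ball as in (ii). It misses $F_{n-1}$, so $\varphi_1,\dots,\varphi_{n-1}$ are constant on it. Since $5\pi b_n<\delta_n$, its interior contains a segment $[x',x'']$ parallel to $e_n$, of length at most $\pi b_n/n$, along which $w_n$ increases from $0$ to $1$. Both endpoints belong to $F_n$, so all later terms vanish at both. Therefore

$$f(x'')-f(x')=b_n\ge\frac n\pi\|x''-x'\|.$$

Also $x'$ is a local minimizer of $f$, because all the terms are nonnegative. Thus $f$ is nowhere locally Lipschitz, and Lemma 3(d) gives $0\in\partial f(x)$ for every $x$.

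Now fix $x$. If $x$ lies in some $F_m$, take the least such $m$ and put $v=2b_m\nabla w_m(x)$. Otherwise put $m=0$ and $v=0$. In both cases each $\varphi_i$ with $i\ne m$ is constant near $x$. We claim that $f^{\uparrow}(x;y)\le|\langle v,y\rangle|$ for all $y$. This gives $\partial f(x)\subset[-v,v]$, which suffices because $\partial f(x)$ is closed and convex.

Let $\rho=\|y\|+1$, and let $x'\to x$ and $t\searrow0$. Let $j=j(t)$ be the largest index with $\delta_j>2\rho t$. Then $j\to\infty$ and

$$\sum_{l>j}b_l\le2^{-j}\rho t=o(t).$$

At most one of $\varphi_1,\dots,\varphi_j$ is nonconstant on $\bar B(x',\rho t)$. For if $\varphi_i$ is nonconstant there, the ball meets $F_i$, and by (i) the terms $\varphi_{i+1},\dots,\varphi_j$ vanish on it.

If there is no such index $i$, or if $i=m$, then

$$f(x'+ty)-f(x')\le t|\langle v,y\rangle|+o(t).$$

The indices $i\ne m$ that occur tend to infinity as $x'\to x$ and $t\searrow0$. For these take $y'=y-\langle x_i^*,y\rangle e_i$, so that $y'\to y$. The sine in $w_i$ has the same value at $x'$ and at $x'+ty'$. Hence

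$$f(x'+ty')-f(x')\le2\rho t/i+o(t)=o(t).$$

This proves the claim. ∎

**4. The single-valued case.** We look for functions $g$ and $u$ such that $g+u$ and $g-u$ satisfy (1.1). By Theorem 3, $u$ has to be locally constant off a closed nowhere dense set $S$. We arrange that $g$ is steep enough on $S$ to conceal $u$, and that its large gradients near $S$ point in directions tending weak\* to zero, where $f^{\uparrow}$ does not detect them.

The functions are built by superposing ever faster oscillations, in the manner of Nash [**12**]. Tran and Yu [**20**] use such an iteration in the plane, for a different purpose, to remove Fréchet subgradients and supergradients. Each of our steps uses the following planar pattern. It is essential that $R'/R$ can be arbitrarily close to $1$, since this factor is lost at every step.

LEMMA 5. *Let $R>R'>0$. There are an integer $k\ge1$, functions $U,\Gamma\in C^\infty(\mathbf R^2)$ of the variables $(t,z)$, and a closed set $P\subset\mathbf R^2$, such that $U(t,z)-t$, $\Gamma$ and $P$ are $\mathbf Z^2$-periodic and*

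(a) *if $t\in\mathbf Z$, then $U(t,z)=t$, $\Gamma(t,z)=0$ and $(t,z)\notin P$,*

(b) *$kU$ is integer valued outside $P$,*

(c) *$\partial_z\Gamma>R'|\partial_zU|$ on $P$,*

(d) *$|\partial_t\Gamma|\le R$ everywhere.*

*Proof.* Put $\theta=(R/R')^{1/4}>1$. All auxiliary functions below are $C^\infty$, and those of $z$ have period $1$.

Let $c(z)$ be $0$ on $[0,1/4]$, $1$ on $[1/2,3/4]$, and monotone on the two remaining intervals. Since $\int_0^1|c'|=2$, there is a function $m>|c'|$ with $\int_0^1m=2\theta$. Let $m_0,m_1\ge0$ be supported, modulo $1$, in $[0,1/4]$ and $[1/2,3/4]$ respectively, each with integral $2\theta$ over a period. Choose periodic $H_0$ and $H_1$ with

$$H_0'=m-m_1,\qquad H_1'=m_1-m_0,\qquad H_1(0)=\theta.$$

Then $|H_1|\le\theta$.

For small $\mu\in(0,1/2)$ there is a function $p:\mathbf R\to[0,1]$ with $|p'|\le\theta$ that equals $1$ within $\mu$ of the even integers and $0$ within $\mu$ of the odd integers. The function $H(s,z)=H_0(z)+p(s)H_1(z)$ is bounded, and

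$$|\partial_sH|\le\theta^2,\qquad\partial_zH=m-pm_0-(1-p)m_1.$$

Choose $\ell>2$ with $\theta^2+2\sup|H|/(\ell-2)\le\theta^3$. Then choose an even $k\ge2$ with $k+2\ell\le\theta k$.

Let $\zeta$ be nondecreasing, $0$ on $(-\infty,-\mu]$ and $1$ on $[\mu,\infty)$. Define

$$\alpha(s)=2\sum_{\substack{0<j<k\\ j\text{ odd}}}\zeta(s-j),\qquad\beta(s)=\zeta(s)+2\sum_{\substack{0<j<k\\ j\text{ even}}}\zeta(s-j)+\zeta(s-k).$$

Both functions equal $0$ for $s\le-\mu$ and $k$ for $s\ge k+\mu$, and $|\alpha-\beta|\le1$. Moreover $\alpha$ is an integer where $p>0$, and $\beta$ is an integer where $p<1$. Put

$$V(s,z)=(1-c(z))\alpha(s)+c(z)\beta(s),$$

$$Q=\{(s,z):-1\le s\le k+1,\ \ p(s)m_0(z)=(1-p(s))m_1(z)=0\}.$$

On $Q$ we have $\partial_zH=m>|c'|\ge|\partial_zV|$. Outside $Q$ the function $V$ is integer valued. Indeed, it equals $0$ or $k$ if $s\notin[-1,k+1]$, it equals $\alpha(s)$ if $pm_0>0$, and it equals $\beta(s)$ if $(1-p)m_1>0$.

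Let $\kappa:\mathbf R\to[0,1]$ be $1$ on $[-1,k+1]$ and $0$ outside $[1-\ell,k+\ell-1]$, with $|\kappa'|\le2/(\ell-2)$. Then $|\partial_s(\kappa H)|\le\theta^3$. For $0\le t\le1$ put $s=(k+2\ell)t-\ell$ and

$$U(t,z)=\frac{V(s,z)}k,\qquad\Gamma(t,z)=\frac{R'\kappa(s)H(s,z)}k,$$

and let $(t,z)\in P$ when $(s,z)\in Q$. Near $t=0$ we have $(U,\Gamma)=(0,0)$, and near $t=1$ we have $(U,\Gamma)=(1,0)$. So the extensions with the required periodicity are $C^\infty$ and satisfy (a), (b) and (c). Finally $|\partial_t\Gamma|\le R'\theta^3(k+2\ell)/k\le R$. ∎

*Definition* 2. A function on $E$ is called *smooth* if it is Lipschitz on $E$ and has a Gateaux derivative that is norm to weak\* continuous. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)\to0$ and $\omega(r)/r\to\infty$ as $r\searrow0$.

Continuous linear functionals are smooth. So is any $C^1$ function, with bounded gradient, of finitely many smooth functions. We come to the main theorem.

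THEOREM 5. *Let $E$ be an infinite dimensional Banach space, $g_0$ and $u_0$ smooth functions on $E$, $\omega$ a modulus and $\epsilon>0$. There are continuous functions $g,u$ on $E$ and a mapping $v:E\to E^*$ with the following properties*:

(i) *the functions $\tilde g=g-g_0$ and $\tilde u=u-u_0$ satisfy $|\tilde g|+|\tilde u|\le\epsilon$ and*

$$|\tilde g(x)-\tilde g(x')|+|\tilde u(x)-\tilde u(x')|\le\omega(\|x-x'\|)\quad\text{for }x\ne x',$$

(ii) *for every $\psi:\mathbf R\to\mathbf R$ with Lipschitz constant at most $1$, the function $f=g+\psi\circ u$ satisfies*

$$\partial f(x)=\{v(x)\}\quad\text{and}\quad\partial(-f)(x)=\{-v(x)\}\quad\text{for all }x\in E.$$

*Proof. Step 1: construction.* Put $R_n=1+2^{-n}$ for $n\ge0$. For $n\ge1$ let $k_n,U_n,\Gamma_n,P_n$ come from Lemma 5 with $R=R_{n-1}$ and $R'=R_n$. Let $C_n\ge1$ bound $|\Gamma_n|$, $|U_n-t|$ and the absolute values of the first partial derivatives of $\Gamma_n$ and $U_n$.

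If $(t,z)\in P_n$, the periodic function $\Gamma_n(t,\cdot)$ is nonconstant, so its derivative is negative somewhere. Since $P_n$ is compact modulo $\mathbf Z^2$, there is $\gamma_n\in(0,1]$ such that for each $(t,z)\in P_n$,

$$\partial_z\Gamma_n-R_n|\partial_zU_n|\ge\gamma_n\quad\text{on }[t-\gamma_n,t+\gamma_n]\times[z-\gamma_n,z+\gamma_n], \tag{4.1}$$

and, for some $z'\in[z,z+1]$,

$$\partial_z\Gamma_n<-\gamma_n\quad\text{on }[t-\gamma_n,t+\gamma_n]\times[z',z'+\gamma_n]. \tag{4.2}$$

Suppose that smooth functions $g_{n-1},u_{n-1}$ have been defined, with a common Lipschitz constant $L_n\ge1$. Set

$$K_n=4C_nL_n,\qquad N_n=10nK_n/\gamma_n,\qquad M_n=2C_n(L_n+N_n).$$

Write $\tau_j=\gamma_jb_j/N_j$, and choose $b_n>0$ so small that

$$3C_nb_n\le2^{-n}\min\{\epsilon,\tau_1,\dots,\tau_{n-1}\},\qquad3\min\{M_nr,\,2C_nb_n\}\le2^{-n}\omega(r)\ \text{ for all }r>0. \tag{4.3}$$

The second condition can be met because $3M_nr\le2^{-n}\omega(r)$ for small $r$ and $\omega$ is nondecreasing. For $n\ge2$ we also require $b_{n-1}/(k_{n-1}b_n)$ to be an integer. Define

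$$t_n(x)=\frac{u_{n-1}(x)}{b_n},\qquad z_n(x)=\frac{N_n\langle x_n^*,x\rangle}{b_n},$$

$$u_n=b_nU_n(t_n,z_n),\qquad g_n=g_{n-1}+b_n\Gamma_n(t_n,z_n).$$

These functions are smooth. From now on the derivatives of $U_n$ and $\Gamma_n$ are evaluated at $(t_n(x),z_n(x))$. For a constant $\lambda$,

$$\nabla(g_n+\lambda u_n)=\big[\nabla g_{n-1}+(\partial_t\Gamma_n+\lambda\partial_tU_n)\nabla u_{n-1}\big]+N_n(\partial_z\Gamma_n+\lambda\partial_zU_n)\,x_n^*. \tag{4.4}$$

When $|\lambda|\le2$ the term in square brackets has norm at most $K_n$.

We also need small corrections that create critical points. Fix a $C^\infty$ function $\xi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put

$$\chi_n=\xi(\partial_z\Gamma_n/\gamma_n),\qquad h_n=-\eta_n\chi_n\sin(g_n/\eta_n),$$

where $0<\eta_n\le\gamma_n^2b_n/4\pi$ and $\eta_n\operatorname{Lip}(\chi_n)\le1/n$.

Each of $g_n-g_{n-1}$, $u_n-u_{n-1}$ and $h_n$ is bounded in absolute value by $C_nb_n$ and has Lipschitz constant at most $M_n$. By (4.3) the limits

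$$u=\lim u_n,\qquad g=\lim\,(g_n+h_1+\dots+h_n)$$

are uniform and satisfy (i), and

$$|g-g_n-h_1-\dots-h_n|+|u-u_n|\le\tau_n. \tag{4.5}$$

Fix $\psi$ as in (ii) and let $f=g+\psi\circ u$.

*Step 2: the set $S$.* Put $A_0=E$ and

$$A_n=\{x:(t_n(x),z_n(x))\in P_n\},\qquad O_n=\{x:t_n(x)\notin\mathbf Z\}.$$

The sets $A_n$ are closed and the sets $O_n$ are open. Outside $A_n$ the function $u_n$ takes values in $(b_n/k_n)\mathbf Z\subset b_{n+1}\mathbf Z$, and so it is locally constant there. Together with Lemma 5(a) this also gives

$$A_n\subset O_n\subset A_{n-1}.$$

Hence each $A_n$ is a neighborhood of the closed set $S=\bigcap A_n$.

Outside $O_n$ we have $u_n=u_{n-1}$, $g_n=g_{n-1}$, $\partial_z\Gamma_n=0$ and $h_n=0$. Consequently

$$u=u_n\quad\text{and}\quad g=g_n+h_1+\dots+h_n\qquad\text{on }E\setminus A_n. \tag{4.6}$$

Note also that $h_n$ vanishes on the open set where $\partial_z\Gamma_n>0$, which contains $A_n$.

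Define $v=\nabla g$ on $E\setminus S$ and $v=0$ on $S$. Near a point $x\notin S$ the function $g$ agrees with a smooth function and $f-g$ is constant. Thus $f^{\#}(x;y)=\langle v(x),y\rangle$. By Lemma 2 and the weak\* continuity of $v$ near $x$, we get $f^{\uparrow}(x;y)=\langle v(x),y\rangle$ as well. The same applies to $-f$. This proves (ii) outside $S$.

*Step 3: the gradients near $S$.* Fix $y\in E$ and set

$$\epsilon_n=10|\langle x_{n-1}^*,y\rangle|+12|\langle x_n^*,y\rangle|+\frac{\|y\|}{n-1}\qquad(n\ge2).$$

Then $\epsilon_n\to0$. We show that

$$|\langle v(x),y\rangle|\le\epsilon_n(\|v(x)\|+1)+\|y\|/n\quad\text{for }x\in A_{n-1}\setminus A_n. \tag{4.7}$$

Let $\lambda$ be the value of $\partial_t\Gamma_n$ at such a point $x$. Then $|\lambda|\le R_{n-1}$ by Lemma 5(d), and

$$\nabla g_n(x)=\nabla(g_{n-1}+\lambda u_{n-1})(x)+N_n\,\partial_z\Gamma_n\,x_n^*.$$

Since $x\in A_{n-1}$, we may apply (4.1) and (4.4) with index $n-1$. They give

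$$\nabla g_n(x)=q+w,\qquad q=ax_{n-1}^*+a'x_n^*,\qquad a\ge\gamma_{n-1}N_{n-1}\ge10(n-1)\|w\|.$$

By Lemma 4, $\|w\|\le\|q\|/(2n-2)$, and so $\|q\|\le2\|\nabla g_n(x)\|$. Another use of Lemma 4 yields

$$|\langle\nabla g_n(x),y\rangle|\le\epsilon_n\|\nabla g_n(x)\|.$$

The functions $h_1,\dots,h_{n-1}$ vanish near $x$. By (4.6), therefore,

$$v(x)=\big(1-\chi_n(x)\cos(g_n(x)/\eta_n)\big)\nabla g_n(x)+w',\qquad\|w'\|\le1/n.$$

This implies (4.7).

*Step 4: the lower Hadamard derivatives on $S$.* We show that

$$f^{\#}(x;y)=(-f)^{\#}(x;y)=-\infty\quad\text{for }x\in S,\ y\in E. \tag{4.8}$$

Let $d\in E$ satisfy $\langle x_n^*,d\rangle=-\tau_n$ and $\|d\|\le n\tau_n$. Along $[x,x+d]$ the function $z_n$ changes by $\gamma_n$, and $t_n$ changes by at most $nL_n\gamma_n/N_n\le\gamma_n$. So the inequality in (4.1) holds along the whole segment. For $|\lambda|\le1$, (4.4) gives

$$(g_n+\lambda u_n)(x+d)-(g_n+\lambda u_n)(x)\le nK_n\tau_n-\gamma_nN_n\tau_n\le-9n\tau_n.$$

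On the segment $\partial_z\Gamma_n>0$. It therefore lies in $O_n\subset A_{n-1}$, and $h_1,\dots,h_n$ vanish on it. Choose $\lambda\in[-1,1]$ with

$$\psi(u(x+d))-\psi(u(x))=\lambda\big(u(x+d)-u(x)\big).$$

By (4.5),

$$f(x+d)-f(x)\le-9n\tau_n+2\tau_n\le-n\tau_n.$$

Now put

$$s_n=\sqrt n\,\tau_n,\qquad y_n=y-\big(\langle x_n^*,y\rangle+n^{-1/2}\big)e_n.$$

Then $y_n\to y$, and $s_n\to0$ because $\tau_n\le b_n/n$. For large $n$ the vector $d=s_ny_n$ satisfies the conditions above, so

$$\frac{f(x+s_ny_n)-f(x)}{s_n}\le-\sqrt n.$$

This proves (4.8) for $f$. If instead $\langle x_n^*,d\rangle=\tau_n$, the same estimates give $f(x+d)-f(x)\ge n\tau_n$. Changing the sign of $n^{-1/2}$ in $y_n$ then proves (4.8) for $-f$.

*Step 5: critical points near $S$.* Let $x\in S$ and $n\ge1$, and consider

$$x(s)=x+\frac{sb_n}{N_n}e_n,\qquad0\le s\le2.$$

We have $z_n(x(s))=z_n(x)+s$, while $t_n$ changes by at most $4L_n/N_n\le\gamma_n$. By (4.2) there is an interval $I\subset[0,2]$ of length $\gamma_n$ on which $\partial_z\Gamma_n<-\gamma_n$. On $I$, by (4.4),

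$$\frac{d}{ds}g_n(x(s))\le\frac{b_n}{N_n}(2K_n-\gamma_nN_n)\le-\frac{\gamma_nb_n}2.$$

So $g_n$ decreases by at least $2\pi\eta_n$ along $I$. Hence $g_n(x')\in2\pi\eta_n\mathbf Z$ at some point $x'=x(s)$ with $s\in I$.

The inequality $\partial_z\Gamma_n<-\gamma_n$ persists on a ball around $x'$. That ball lies in $A_{n-1}\setminus A_n$, and on it

$$f=g_n-\eta_n\sin(g_n/\eta_n)+\text{constant}.$$

The function $r\mapsto r-\eta_n\sin(r/\eta_n)$ has derivative zero at $g_n(x')$, and $g_n$ is Lipschitz. Thus $f$ has Fréchet derivative zero at $x'$. Since $\|x'-x\|\le4b_n/N_n\to0$, Lemma 3(d) gives $f^{\uparrow}(x;\cdot)\ge0$ and $(-f)^{\uparrow}(x;\cdot)\ge0$.

*Step 6: the subgradients on $S$.* Let $x\in S$, $y\in E$ and $\delta>0$, and let $x'\to x$. If $x'\in S$, then $f^{\#}(x';y)=-\infty$ by (4.8). Otherwise $x'\in A_{n-1}\setminus A_n$ for some $n$, and $n\to\infty$ because every $A_j$ is a neighborhood of $x$. Once $\epsilon_n\le\delta$, (4.7) gives

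$$\inf_{y'\in B(y,\delta)}f^{\#}(x';y')=\langle v(x'),y\rangle-\delta\|v(x')\|\le\epsilon_n+\|y\|/n.$$

The right side tends to $0$, so $f^{\uparrow}(x;y)\le0$ by Lemma 2. With Step 5 we obtain $\partial f(x)=\{0\}$. The argument for $-f$ is identical. ∎

*Note.* By Steps 2 and 4, the functions $g+\psi\circ u$ also have the same lower Hadamard derivative at every point and in every direction.

Some bound on the Lipschitz constant of $\psi$ is unavoidable. The next theorem shows that the continuous primitives of a single-valued $v$ never contain a ray with nonconstant direction.

THEOREM 6. *Let $g$ and $u$ be continuous on a Banach space $E$, and let $\partial g(x)=\{v(x)\}$ for all $x$. If $\partial(g+\lambda u)=\partial g$ for arbitrarily large positive $\lambda$, then $u$ is constant.*

*Proof.* Let $Z$ be the closed set of points where $u$ is not locally constant, and suppose that $Z\ne\emptyset$. By Lemma 3 and Baire's theorem in $Z$, there are $M$ and an open ball $V$ meeting $Z$ such that $Z\cap V\subset D_M(g)$. Then $\|v\|\le M$ on $Z\cap V$.

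Since $u$ is not constant on $V$, there are $a\in V$, $c>0$ and $Y=\bar B(y,\delta)$ such that $a+Y\subset V$ and $u>u(a)+2c$ on $a+Y$. Lemma 1 gives $x\in V$ with

$$u(x+ty')>u(x)+2ct\quad\text{for all }y'\in Y\text{ and all small }t>0.$$

Fix such a $t$, so small that $x+[0,t]Y$ lies in $V$ and $g$ is bounded on it. Choose $\lambda$ as in the hypothesis, so large that $\lambda c>\max\{M\|y\|,1/t\}$ and that $F=g+\lambda u$ satisfies

$$F(x+ty')>F(x)+\lambda ct\quad\text{for all }y'\in Y.$$

A second application of Lemma 1 gives $x'\in x+[0,t]Y$ with

$$F(x'+sy')>F(x')+\lambda cs\quad\text{for all }y'\in Y\text{ and all small }s>0. \tag{4.9}$$

Thus $\langle v(x'),y\rangle=F^{\uparrow}(x';y)\ge\lambda c>M\|y\|$, and so $x'\notin Z$. It follows that (4.9) holds with $g$ in place of $F$. Letting $t\searrow0$ we get $x'\to x$ and $\lambda c\to\infty$, whence $g^{\uparrow}(x;y)=+\infty$. This contradicts $\partial g(x)=\{v(x)\}$. ∎

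We finish with two consequences of the constructions.

COROLLARY 1. *For a Banach space $E$ and a modulus $\omega$ the following are equivalent*:

(i) *$E$ is finite dimensional,*

(ii) *every continuous $f:E\to\mathbf R$ with $\partial f(x)$ nonempty and bounded for all $x$ is locally Lipschitz at some point,*

(iii) *any two continuous functions satisfying* (1.1) *differ by a constant,*

(iv) *any two bounded functions with modulus of continuity $\omega$ satisfying* (1.1) *differ by a constant.*

*Proof.* (i) $\Rightarrow$ (ii) is Theorem 1, and (ii) $\Rightarrow$ (i) is Theorem 4. The implication (i) $\Rightarrow$ (iii) was noted in the introduction, and (iii) $\Rightarrow$ (iv) is immediate.

(iv) $\Rightarrow$ (i). Suppose that $E$ is infinite dimensional. Choose $a>0$ with $a\min\{r,2\}\le\omega(r)/2$ for all $r>0$. Apply Theorem 5 with $g_0=0$, $u_0=a\sin\langle x_1^*,\cdot\rangle$, the modulus $\omega/2$ and $\epsilon=a/2$. The functions $g\pm u$ are bounded, have modulus $\omega$ and satisfy (1.1). Their difference $2u$ takes both signs. ∎

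COROLLARY 2. *Let $E$ be a separable infinite dimensional Banach space, $\varphi_1$ and $\varphi_2$ uniformly continuous real functions on $E$, and $\epsilon>0$. There are uniformly continuous functions $f_1,f_2$ satisfying* (1.1) *with $|f_i-\varphi_i|\le\epsilon$ on $E$.*

*Proof.* A uniformly continuous function $\varphi$ on $E$ is the uniform limit, as $j\to\infty$, of the Lipschitz functions $\inf_z\{\varphi(z)+j\|\cdot-z\|\}$.

A Lipschitz function $\varphi$ can in turn be approximated uniformly by smooth functions through a standard convolution (compare [**8**]). Take vectors $a_j$ with dense span and $\sum\|a_j\|$ small. Take independent random variables $\sigma_j$ with a common $C^\infty$ density supported in $[-1,1]$. The expected value of $\varphi(x+\sum\sigma_ja_j)$ is Lipschitz in $x$ and uniformly close to $\varphi$. Differentiating the density shows that it has a continuous derivative in each direction $a_j$, and hence on their span. By the Lipschitz bound it is smooth.

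So we may choose smooth $\tilde\varphi_i$ within $\epsilon/2$ of $\varphi_i$. Apply Theorem 5, with $\epsilon/2$ and any modulus, to

$$g_0=(\tilde\varphi_1+\tilde\varphi_2)/2,\qquad u_0=(\tilde\varphi_1-\tilde\varphi_2)/2.$$

Take $f_1=g+u$ and $f_2=g-u$. ∎

For example, on $\ell_2$ a function uniformly close to $\|x\|$ and a function uniformly close to $-\|x\|$ can have one and the same Clarke subgradient at every point.
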